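\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
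\newcommand{\sz}{\mathsf z}
\newcommand{\smat}[1]{\big[\begin{smallmatrix}#1\end{smallmatrix}\big]}

\title{A Lossless LMI for Robust Data-Driven Rectification of\\ Switched Linear Systems by Dynamic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate feedback rectification brings all modes of a switched linear system close to prescribed normal matrices in one common basis. For disturbed input-state data and static gains, the known exact test is nonconvex, and the known linear matrix inequality (LMI) is only sufficient and needs a reference basis. In this paper, we allow the controller to have memory and the prescribed poles to be repeated. We prove that data informativity is then equivalent to a single LMI system without a reference basis. The static problem is its rank-one case. If the modes list their real poles and conjugate pairs in the same positions, a controller of order $n^2-n$ suffices for a plant of order $n$, and we bound the loss in accuracy at lower orders. For static gains, the optimal error is NP-hard to approximate within any factor $2^{\operatorname{poly}(n)}$, even for two modes. However, under the same condition on the poles, the LMI yields nearly optimal static gains if the assignable common eigenvectors are unique up to scaling and an explicit smallness condition holds. An example shows that the order $n^2-n$ is sharp and that memory can reduce the error by a factor of about $\sqrt n$.
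\end{abstract}

\section{Introduction}

A switched linear system can be unstable although each of its modes is stable~\cite{Liberzon}. Assigning poles mode by mode is therefore not enough. Feedback rectification~\cite{Honecker} uses the eigenvector freedom described by Moore~\cite{Moore} to give all closed-loop modes the same eigenvectors. Stable poles then come with a common quadratic Lyapunov function (CQLF). A related design by approximate eigenvector assignment is given in~\cite{Haimovich}.

In the informativity framework~\cite{vW20,vW22}, a controller has to work for every system that explains the measurements. Schmitz, Gernandt, Honecker, and Worthmann~\cite{Schmitz} characterized informativity for exact rectification from noise-free data. The work closest to ours is their extension to disturbed data~\cite{Gernandt}, in which the closed loop may deviate from its target by a given tolerance. Its main result \cite[Theorem~6]{Gernandt} is a necessary and sufficient matrix inequality that is not convex in the common basis. An LMI is obtained only after a reference basis has been guessed \cite[Corollary~7]{Gernandt}. Infeasibility of that LMI allows no conclusion about the data, and a feasible point comes with no bound on its distance from the optimum.

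We remove the nonconvexity by admitting dynamic feedback, where the additional closed-loop poles are copies of the prescribed ones. Our main result, Theorem~\ref{thm:main}, characterizes informativity for every choice of multiplicities by one LMI system and rank bounds. Multiplicity one gives the problem of~\cite{Gernandt}. With free multiplicities the rank bounds disappear, so the LMI is necessary and sufficient. Thus it is feasible whenever the nonconvex test of~\cite{Gernandt} is, and it returns a controller with the same tolerances and the same certified decay rate. For \emph{aligned} targets, which have their real poles and conjugate pairs in the same positions in all modes, order $n^2-n$ suffices. For $Q$ modes and at most $n$ inputs, an order $\nu\ge6n$ then costs a factor $O(1+\sqrt{n\min\{n,Q\}/\nu})$ in the tolerance. The first bound is sharp, and the second is sharp up to a constant.

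For static gains, the LMI is in general only necessary. We show that this cannot be repaired by any polynomial-time test unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). We also give conditions under which the LMI solves the static problem almost exactly (Theorem~\ref{thm:round}). They apply, for instance, to exactly rectifiable single-input systems with controllable modes, aligned targets, and fixed full-rank input-state data, if the disturbance stays below a fixed fraction of a small bound $\delta$. The resulting static gains are then globally optimal up to a factor $1+O(\delta^2)$.

Several of our tools are known. The description of the compatible systems and the use of the $S$-lemma follow~\cite{Gernandt}. Replacing vectors by Gram matrices is the standard semidefinite relaxation; see \cite{Candogan} for inverse eigenvalue problems. Rank constraints that vanish at high controller order are familiar from $H_\infty$ synthesis~\cite{Gahinet}, and fixed poles with free matrix residues lead to convex designs for a single plant in~\cite{Fisher}. The point here is that every solution of the relaxation, whatever its rank, is realized by one controller for all compatible systems with no increase of the error. The construction is a finite-dimensional Naimark dilation~\cite{Paulsen}.

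Section~\ref{sec:problem} states the problem, and Section~\ref{sec:data} expresses it in terms of the data. The LMI and the order bounds are derived in Section~\ref{sec:lmi}. Section~\ref{sec:static} treats static gains, Section~\ref{sec:stability} closed-loop stability, and Section~\ref{sec:example} an example.

\medskip
\noindent\textbf{Notation}. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $M^\dagger$ for the pseudoinverse, and $\preceq$ for the semidefinite order. The vector $\vc M$ stacks the columns of $M$. If a matrix consists of $d\times d$ square blocks of equal size, $\tr_d$ denotes the sum of its diagonal blocks. This map is linear and preserves $\preceq$. If $M$ has $d$ columns, then
\begin{equation}\label{eq:ptrace}
\tr_d\big(\vc M\,(\vc M)^\top\big)=MM^\top .
\end{equation}

\section{Problem formulation}\label{sec:problem}
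This section recalls the data model of~\cite{Gernandt} and extends approximate rectification to controllers with memory.

\subsection{Plant, measurements, and compatible systems}
The plant is
\[
x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad x_k\in\R^n,\quad u_k\in\R^m,
\]
where $\sigma$ takes arbitrary values in $\Q=\{1,\dots,Q\}$ and the current mode is known to the controller. The matrices $A_q,B_q$ are unknown. We are given $X_q,X_q^+\in\R^{n\times T_q}$, $U_q\in\R^{m\times T_q}$, and $\delta_q\ge0$ such that $(A_q,B_q)$ belongs to
\[
\Sigma_q:=\{(A,B):\norm{X_q^+-AX_q-BU_q}\le\delta_q\}.
\]
The matrix $Z_q:=\smat{X_q\\U_q}$ may have any rank $r_q\ge1$. Let the columns of $K_q\in\R^{T_q\times r_q}$ be an orthonormal basis of $\im Z_q^\top$, and put
\begin{gather*}
\bar X_q:=X_qK_q,\qquad \bar U_q:=U_qK_q,\qquad \bar X_q^+:=X_q^+K_q,\\
\Omega_q:=\delta_q^2I_n-X_q^+(I-K_qK_q^\top)(X_q^+)^\top .
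\end{gather*}
We set $\chi_q:=1$ if $\Omega_q\ne0$ and $\chi_q:=0$ otherwise. The next lemma restates \cite[Lemma~3]{Gernandt}.

\begin{lemma}\label{lem:param}
The matrix $\Omega_q$ is positive semidefinite, and
\[
\{A\bar X_q+B\bar U_q:(A,B)\in\Sigma_q\}
=\{\bar X_q^+-\Omega_q^{1/2}\Delta:\Delta\in\R^{n\times r_q},\ \norm\Delta\le1\}.
\]
\end{lemma}
\begin{proof}
For any pair $(A,B)$, the residual $W=X_q^+-[A\ B]Z_q$ satisfies $W(I-K_qK_q^\top)=X_q^+(I-K_qK_q^\top)$. Hence $\norm W\le\delta_q$ is equivalent to $(WK_q)(WK_q)^\top\preceq\Omega_q$. Since $\Sigma_q\neq\emptyset$, we get $\Omega_q\succeq0$, and the inequality says that $WK_q=\Omega_q^{1/2}\Delta$ with $\norm\Delta\le1$. Finally, $Z_qK_q$ is injective, so $WK_q=\bar X_q^+-[A\ B]Z_qK_q$ takes every value in $\R^{n\times r_q}$ as $(A,B)$ varies.
\end{proof}

\subsection{Prescribed poles and dynamic feedback}
The targets are real $n\times n$ matrices
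\[
\Lambda_q=\diag(\Lambda_{q,1},\dots,\Lambda_{q,p}),\qquad \Lambda_{q,j}\in\R^{d_j\times d_j},
\]
with block sizes that do not depend on $q$. Since $p=1$ is allowed, this covers all targets of~\cite{Gernandt}. We call the targets \emph{aligned} if every block is a real scalar $\lambda_{q,j}$ or has the form $\smat{a&b\\-b&a}$, in which case we put $\lambda_{q,j}:=a+\mathrm ib$. The targets of~\cite{Gernandt} are aligned, for example, if all poles are real or if all modes have the same target.

For a vector $\mu=(\mu_1,\dots,\mu_p)$ of positive integers, let
\[
\Lambda_q^\mu:=\diag(I_{\mu_1}\otimes\Lambda_{q,1},\dots,I_{\mu_p}\otimes\Lambda_{q,p}),\qquad N:=\sum_j\mu_jd_j,\qquad \nu:=N-n .
\]
This matrix has the same norm and the same set of eigenvalues as $\Lambda_q$. A controller of order $\nu$ is given by
\[
\begin{bmatrix}u_k\\\xi_{k+1}\end{bmatrix}=\mathcal F_{\sigma(k)}\begin{bmatrix}x_k\\\xi_k\end{bmatrix},\qquad \xi_k\in\R^\nu,\quad \mathcal F_q\in\R^{(m+\nu)\times N}.
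\]
Together with a pair $(A,B)$, it has the closed-loop matrix
\[
\mathcal A_q(A,B):=\begin{bmatrix}A&0\\0&0\end{bmatrix}+\begin{bmatrix}B&0\\0&I_\nu\end{bmatrix}\mathcal F_q .
\]

\begin{definition}[Rectification with multiplicities]\label{def:inf}
The data are \emph{$\mu$-informative with tolerances $\varepsilon_q\ge0$} if there are a nonsingular $\mathcal V\in\R^{N\times N}$ and matrices $\mathcal F_q$ such that
\begin{equation}\label{eq:def}
\norm{\mathcal V^{-1}\mathcal A_q(A,B)\mathcal V-\Lambda_q^\mu}\le\varepsilon_q\qquad\text{for all }q\in\Q,\ (A,B)\in\Sigma_q .
\end{equation}
We denote by $e(\nu)$ the infimum of the common tolerances $\varepsilon_1=\dots=\varepsilon_Q$ that are achieved by some $\mu$ with $N\le n+\nu$.
\end{definition}

For $\mu=(1,\dots,1)$, the controller is a static gain and Definition~\ref{def:inf} is \cite[Definition~2]{Gernandt}. In particular, $e(0)$ is the optimal error in the problem studied there.

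\section{Data-driven rectification by dynamic feedback}\label{sec:data}
This section eliminates the controller and the uncertainty from \eqref{eq:def}. We use a form of Petersen's lemma~\cite{Petersen}. It is a transposed version of \cite[Lemma~5]{Gernandt}, chosen so that the unknowns enter only through their Gram matrix.

\begin{lemma}\label{lem:norm}
Let $R\in\R^{n\times N}$, $H\in\R^{r_q\times N}$, and $P=P^\top\in\R^{n\times n}$. Then
\[
(R-\Omega_q^{1/2}\Delta H)(R-\Omega_q^{1/2}\Delta H)^\top\preceq P\qquad\text{whenever }\norm\Delta\le1
\]
if and only if $\smat{R\\\chi_qH}\smat{R\\\chi_qH}^\top\preceq\diag(P-t\Omega_q,tI_{r_q})$ for some $t\ge0$.
\end{lemma}
\begin{proof}
If $\Omega_q=0$, both statements mean $RR^\top\preceq P$. Let $\Omega_q\ne0$. For fixed $x$, the vectors $y=-\Delta^\top\Omega_q^{1/2}x$ with $\norm\Delta\le1$ fill the ball $\norm y^2\le x^\top\Omega_qx$. The first statement is therefore the implication
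\[
x^\top\Omega_qx-\norm y^2\ge0\quad\Longrightarrow\quad x^\top Px-\norm{R^\top x+H^\top y}^2\ge0 .
\]
The left form is positive at some point. By the $S$-lemma~\cite{Polik}, the implication holds if and only if, for some $t\ge0$, the right form minus $t$ times the left form is positive semidefinite. This is the second statement.
\end{proof}

It turns out that memory replaces the square eigenvector matrix by a rectangular one.

\begin{proposition}[Rectangular certificates]\label{prop:cert}
The data are $\mu$-informative with tolerances $(\varepsilon_q)$ if and only if there are $V\in\R^{n\times N}$ of rank $n$, $H_q\in\R^{r_q\times N}$, and $t_q\ge0$ such that, for all $q$,
\begin{equation}\label{eq:cert}
\bar X_qH_q=V,\qquad M_qM_q^\top\preceq\diag(\varepsilon_q^2VV^\top-t_q\Omega_q,\ t_qI_{r_q}),
\end{equation}
where $R_q:=\bar X_q^+H_q-V\Lambda_q^\mu$ and $M_q:=\smat{R_q\\\chi_qH_q}$. In this case, let the rows of $V_\perp\in\R^{\nu\times N}$ be an orthonormal basis of $\ker V$. Then \eqref{eq:def} holds with
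\begin{equation}\label{eq:controller}
\mathcal V=\begin{bmatrix}V\\V_\perp\end{bmatrix},\qquad
\mathcal F_q=\begin{bmatrix}\bar U_qH_q\\V_\perp\Lambda_q^\mu\end{bmatrix}\begin{bmatrix}V^\dagger&V_\perp^\top\end{bmatrix}.
\end{equation}
\end{proposition}
\begin{proof}
Assume \eqref{eq:def}. Let $V$ consist of the first $n$ rows of $\mathcal V$, so that $\rank V=n$, and let $Y_q$ consist of the first $m$ rows of $\mathcal F_q\mathcal V$. For $(A,B)\in\Sigma_q$ we have $\mathcal A_q(A,B)\mathcal V-\mathcal V\Lambda_q^\mu=\mathcal VE$ with $\norm E\le\varepsilon_q$. The first $n$ rows read
\begin{equation}\label{eq:top}
AV+BY_q-V\Lambda_q^\mu=VE,\qquad\norm E\le\varepsilon_q .
\end{equation}
If $w^\top Z_q=0$, then adding $yw^\top$ to $[A\ B]$ keeps the pair in $\Sigma_q$ for all $y\in\R^n$. The right side of \eqref{eq:top} stays bounded, so $w^\top\smat{V\\Y_q}=0$. Hence $\im\smat{V\\Y_q}\subset\im Z_q=\im Z_qK_q$, which gives $H_q$ with $V=\bar X_qH_q$ and $Y_q=\bar U_qH_q$. By Lemma~\ref{lem:param}, the left side of \eqref{eq:top} runs through all matrices $R_q-\Omega_q^{1/2}\Delta H_q$ with $\norm\Delta\le1$. Thus
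\begin{equation}\label{eq:robust}
(R_q-\Omega_q^{1/2}\Delta H_q)(R_q-\Omega_q^{1/2}\Delta H_q)^\top\preceq\varepsilon_q^2VV^\top\qquad\text{whenever }\norm\Delta\le1,
\end{equation}
and Lemma~\ref{lem:norm} yields \eqref{eq:cert}.

Conversely, \eqref{eq:cert} implies \eqref{eq:robust} by Lemma~\ref{lem:norm}. The matrix $\mathcal V$ in \eqref{eq:controller} has the inverse $[V^\dagger\ V_\perp^\top]$. For $(A,B)\in\Sigma_q$, Lemma~\ref{lem:param} provides $\Delta$ with $\norm\Delta\le1$ such that
\[
\mathcal A_q(A,B)\mathcal V-\mathcal V\Lambda_q^\mu
=\begin{bmatrix}(A\bar X_q+B\bar U_q)H_q-V\Lambda_q^\mu\\0\end{bmatrix}
=\begin{bmatrix}R_q-\Omega_q^{1/2}\Delta H_q\\0\end{bmatrix}.
\]
The error matrix in \eqref{eq:def} is therefore $E=V^\dagger(R_q-\Omega_q^{1/2}\Delta H_q)$. By \eqref{eq:robust}, it satisfies $EE^\top\preceq\varepsilon_q^2(V^\dagger V)(V^\dagger V)^\top\preceq\varepsilon_q^2I_N$.
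\end{proof}

We call $(V,H_q,t_q)$ a \emph{certificate}. A matrix with $N$ columns splits into column blocks $(j,i)$ of width $d_j$, $1\le i\le\mu_j$, one for each diagonal block of $\Lambda_q^\mu$. If $H$ is block $(j,i)$ of $H_q$, then the corresponding blocks of $V$ and $M_q$ are
\begin{equation}\label{eq:blocks}
\bar X_qH\qquad\text{and}\qquad\begin{bmatrix}\bar X_q^+H-\bar X_qH\Lambda_{q,j}\\\chi_qH\end{bmatrix}.
\end{equation}
Hence deleting a block from $V$ and all $H_q$ deletes the same block from $M_q$, which can only decrease $M_qM_q^\top$. Appending zero blocks preserves \eqref{eq:cert}.

\section{A lossless LMI characterization}\label{sec:lmi}
This section turns \eqref{eq:cert} into an LMI and bounds the order of the resulting controller. After vectorization, the two linear maps in \eqref{eq:blocks} have the matrices
\[
L_{q,j}:=I_{d_j}\otimes\bar X_q,\qquad
C_{q,j}:=I_{d_j}\otimes\begin{bmatrix}\bar X_q^+\\\chi_qI_{r_q}\end{bmatrix}-\Lambda_{q,j}^\top\otimes\begin{bmatrix}\bar X_q\\0\end{bmatrix}.
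\]
Our decision variables are symmetric matrices $S_j$ of size $nd_j$, symmetric matrices $G_{q,j}$ of size $r_qd_j$, and scalars $t_q\ge0$. For all $q$ and $j$, we require
\begin{subequations}\label{eq:lmi}
\begin{gather}
G_{q,j}\succeq0,\qquad L_{q,j}G_{q,j}L_{q,j}^\top=S_j,\qquad S:=\sum_{j=1}^p\tr_{d_j}S_j\succeq I_n,\label{eq:lmia}\\
\sum_{j=1}^p\tr_{d_j}\big(C_{q,j}G_{q,j}C_{q,j}^\top\big)\preceq\begin{bmatrix}\varepsilon_q^2S-t_q\Omega_q&0\\0&t_qI_{r_q}\end{bmatrix}.\label{eq:lmib}
\end{gather}
\end{subequations}
For given tolerances, this is an LMI system. Its size is polynomial in $n$, $m$, and $Q$ and does not grow with the number of samples. For real poles, all $d_j$ equal one and $\tr_{d_j}$ can be omitted. We can now state the main result.

\begin{theorem}[Lossless rectifiability test]\label{thm:main}
Let data and targets be as in Section~\ref{sec:problem}, and fix tolerances $\varepsilon_q\ge0$.
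\begin{enumerate}
\item[(i)] For every $\mu$, the data are $\mu$-informative if and only if \eqref{eq:lmi} has a solution with $\rank S_j\le\mu_j$ for all $j$.
\item[(ii)] The data are $\mu$-informative for some $\mu$ if and only if \eqref{eq:lmi} is feasible. In this case, one can take $\mu_j=nd_j$.
\item[(iii)] For aligned targets, one can take $\mu_j=n$ in \textup{(ii)}, that is, a controller of order $n^2-n$.
\end{enumerate}
Every solution of \eqref{eq:lmi} yields a certificate with $VV^\top=S$ through \eqref{eq:recover} below, and a controller through \eqref{eq:controller}.
\end{theorem}
\begin{proof}
(i) Let the data be $\mu$-informative and take a certificate. Replacing it by $(cV,cH_q,c^2t_q)$ with large $c$, we may assume $VV^\top\succeq I_n$. Let $\Gamma_j$ and $\Theta_{q,j}$ be the matrices whose $i$th columns are the vectorized blocks $(j,i)$ of $V$ and $H_q$. Put $S_j:=\Gamma_j\Gamma_j^\top$ and $G_{q,j}:=\Theta_{q,j}\Theta_{q,j}^\top$. Then $\rank S_j\le\mu_j$ and $L_{q,j}\Theta_{q,j}=\Gamma_j$. By \eqref{eq:ptrace} and \eqref{eq:blocks},
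\begin{equation}\label{eq:gram}
VV^\top=\sum_j\tr_{d_j}(\Gamma_j\Gamma_j^\top),\qquad
M_qM_q^\top=\sum_j\tr_{d_j}\big(C_{q,j}\Theta_{q,j}\Theta_{q,j}^\top C_{q,j}^\top\big).
\end{equation}
Hence \eqref{eq:cert} gives \eqref{eq:lmi}.

Conversely, take a solution of \eqref{eq:lmi} with $\rank S_j\le\mu_j$. Since $S_j\succeq0$, we can choose $\Gamma_j$ with $\mu_j$ columns and define $\Theta_{q,j}$ by
\begin{equation}\label{eq:recover}
\Gamma_j\Gamma_j^\top=S_j,\qquad \Theta_{q,j}:=G_{q,j}L_{q,j}^\top S_j^\dagger\Gamma_j .
\end{equation}
Then $L_{q,j}\Theta_{q,j}=S_jS_j^\dagger\Gamma_j=\Gamma_j$ for every mode $q$. With $T:=L_{q,j}G_{q,j}^{1/2}$ we have $S_j=TT^\top$ and
\[
\Theta_{q,j}\Theta_{q,j}^\top=G_{q,j}^{1/2}\,T^\top(TT^\top)^\dagger T\,G_{q,j}^{1/2}\preceq G_{q,j},
\]
because $T^\top(TT^\top)^\dagger T$ is an orthogonal projector. Let $V$ and $H_q$ have the columns of $\Gamma_j$ and $\Theta_{q,j}$ as their vectorized blocks. Then $\bar X_qH_q=V$, and \eqref{eq:gram} holds. Thus $VV^\top=S\succeq I_n$, and $M_qM_q^\top$ is bounded above by the left side of \eqref{eq:lmib}. We have found a certificate, and Proposition~\ref{prop:cert} applies.

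(ii) This follows from (i), since $S_j$ has size $nd_j$.

(iii) For a real matrix $M$ with $N$ columns, define a matrix $M_{[j]}$ with $\mu_j$ columns as follows. If $d_j=1$, its $i$th column is block $(j,i)$ of $M$. If $d_j=2$ and this block is $[x\ y]$, its $i$th column is $x+\mathrm iy$. For aligned targets,
\begin{equation}\label{eq:complex}
MM^\top=\sum_j\operatorname{Re}\big(M_{[j]}M_{[j]}^*\big),\qquad (M\Lambda_q^\mu)_{[j]}=\lambda_{q,j}M_{[j]} .
\end{equation}
Take a certificate and multiply $V_{[j]}$ and all $(H_q)_{[j]}$ from the right by one unitary matrix, which is real if $d_j=1$. By \eqref{eq:complex}, $(M_q)_{[j]}$ is multiplied by the same matrix, and $VV^\top$ and $M_qM_q^\top$ do not change. So this \emph{rotation} yields another certificate.

If $\mu_j>n$, we rotate so that only the first $n$ columns of $V_{[j]}$ can be nonzero, and we delete the remaining blocks. This preserves $VV^\top$ and does not increase $M_qM_q^\top$. If $\mu_j<n$, we append zero blocks.
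\end{proof}

Let $e_*$ be the infimum of the common tolerances for which \eqref{eq:lmi} is feasible. Feasibility is monotone in the tolerance, so $e_*$ can be found by bisection. Theorem~\ref{thm:main} gives $e_*=\min_\nu e(\nu)\le e(0)$, and $e_*=e(n^2-n)$ for aligned targets.

Smaller controllers are obtained from the dual set spectral sparsification lemma of Boutsidis, Drineas, and Magdon-Ismail \cite[Section~3]{BDM}, which extends~\cite{BSS}. Applied to the rows of orthonormal basis matrices, it states the following. If $\mathcal L,\mathcal U\subset\R^N$ are nonzero subspaces and $s$ is an integer with $\dim\mathcal L<s\le N$, then there is a diagonal $D_0\succeq0$ with at most $s$ nonzero entries such that
\begin{equation}\label{eq:bdm}
\begin{aligned}
z^\top D_0z&\ge\big(1-\sqrt{\dim\mathcal L/s}\big)^2\norm z^2&&\text{for }z\in\mathcal L,\\
z^\top D_0z&\le\big(1+\sqrt{\dim\mathcal U/s}\big)^2\norm z^2&&\text{for }z\in\mathcal U.
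\end{aligned}
\end{equation}

\begin{corollary}[Order reduction]\label{cor:order}
Let the targets be aligned and let \eqref{eq:lmi} be feasible. Put $\ell:=\min\{n^2,\,n+Q(n+m)\}$. For every integer $s>2n$, a controller of order at most $2s$ achieves the tolerances
\[
\frac{\sqrt s+\sqrt{2\ell}}{\sqrt s-\sqrt{2n}}\;\varepsilon_q,\qquad q\in\Q .
\]
\end{corollary}
\begin{proof}
Take a certificate with $N=n^2$. We may assume $s<N$, since otherwise its order is already small enough. Put
\[
\mathcal L_0:=\im V^\top,\qquad \mathcal U_0:=\sum_q\big(\im H_q^\top+\im(V\Lambda_q^\mu)^\top\big).
\]
Each $\im H_q^\top$ contains $\mathcal L_0$ and has dimension at most $n+m$. Hence $\dim\mathcal U_0\le\ell$. Moreover, $\im M_q^\top\subset\mathcal U_0$ for all $q$.

Let $J$ be the orthogonal block-diagonal matrix with entry $1$ for each scalar block of $\Lambda_q^\mu$ and $\smat{0&1\\-1&0}$ for each other block. Apply \eqref{eq:bdm} to $\mathcal L=\mathcal L_0+J\mathcal L_0$ and $\mathcal U=\mathcal U_0+J\mathcal U_0$, and set $D:=\frac12(D_0+J^\top D_0J)$. With $c_-:=1-\sqrt{2n/s}$ and $c_+:=1+\sqrt{2\ell/s}$, we obtain
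\[
VDV^\top\succeq c_-^2VV^\top,\qquad M_qDM_q^\top\preceq c_+^2M_qM_q^\top .
\]
The matrix $D$ is a multiple of the identity on each block, so $D^{1/2}$ commutes with all $\Lambda_q^\mu$. Therefore $(VD^{1/2},H_qD^{1/2},c_+^2t_q)$ is a certificate for the tolerances $(c_+/c_-)\varepsilon_q$. At most $s$ blocks of $D$ are nonzero. We delete the other blocks, but keep one for each $j$ that would otherwise disappear. At most $2s+n$ columns remain.
\end{proof}

Thus a relative loss $\eta\in(0,1]$ needs only order $O(Q(n+m)/\eta^2)$. For $m\le n$ and $\nu\ge6n$, the choice $s=\lfloor\nu/2\rfloor$ gives, with an absolute constant $C$,
\begin{equation}\label{eq:tradeoff}
e_*\le e(\nu)\le C\Big(1+\sqrt{n\min\{n,Q\}/\nu}\Big)e_* .
\end{equation}

\begin{remark}
By Theorem~\ref{thm:main}(i), the condition of \cite[Theorem~6]{Gernandt} is equivalent to \eqref{eq:lmi} with $\rank S_j\le1$. If \eqref{eq:lmi} is infeasible, then \cite[Corollary~7]{Gernandt} fails for every reference basis. The price of dropping the rank bounds is the controller memory and the loss of control over multiplicities. In particular, a block with $S_j=0$ is realized inside the controller and does not appear in $x_k$.
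\end{remark}

\section{Rectification by static feedback}\label{sec:static}
This section returns to $\mu=(1,\dots,1)$. We first round solutions of \eqref{eq:lmi} to static gains under a uniqueness assumption, and then show that the general case is intractable.

\subsection{Nearly optimal static gains}
Let the targets be aligned, $n\ge2$, and $\rank X_q=n$ for all $q$. The rank condition holds whenever a certificate exists. For $v\in\C^n$, put
\[
\phi_j(v):=\sum_{q\in\Q}\min\big\{\norm{(\bar X_q^+-\lambda_{q,j}\bar X_q)h}^2:h\in\C^{r_q},\ \bar X_qh=v\big\}.
\]
This is a positive semidefinite Hermitian form, with a real matrix if $d_j=1$. Its kernel $\bigcap_q\bar X_q\ker(\bar X_q^+-\lambda_{q,j}\bar X_q)$ is the space of assignable common eigenvectors used in \cite{Schmitz} and \cite[Remark~8]{Gernandt}. Let $\gamma\ge0$ be such that $\gamma^2$ is the minimum over $j$ of the second smallest eigenvalue of $\phi_j$. Then $\gamma>0$ means that all these spaces have dimension at most one.

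\begin{theorem}[Rounding]\label{thm:round}
In this setting, assume $\gamma>0$. If a solution of \eqref{eq:lmi} with common tolerance $\varepsilon$ satisfies
\[
\theta:=\frac{Q\varepsilon^2}{\gamma^2}\,\frac{\tr S}{\lambda_{\min}(S)}<1,
\]
then it yields static gains with tolerance $\varepsilon/\sqrt{1-\theta}$. If $\Omega_1\succ0$, every solution satisfies $\theta\le\kappa\varepsilon^4$ with $\kappa:=Q\norm{X_1}_F^2/(\gamma^2\lambda_{\min}(\Omega_1))$. If in addition $\kappa e_*^4<1$, then
\[
e_*\le e(0)\le\frac{e_*}{\sqrt{1-\kappa e_*^4}} .
\]
\end{theorem}
\begin{proof}
Take a certificate with $VV^\top=S$. Let $w_j$ be an eigenvector for the smallest eigenvalue of $\phi_j$, chosen real if $d_j=1$. After a rotation as in the proof of Theorem~\ref{thm:main}(iii), only the first entry of the row $w_j^*V_{[j]}$ can be nonzero. Every later column $v$ of $V_{[j]}$ is then orthogonal to $w_j$. If $\rho_q$ is the corresponding column of $(R_q)_{[j]}$, we get
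\[
\gamma^2\norm v^2\le\phi_j(v)\le\sum_q\norm{\rho_q}^2 .
\]
Delete all blocks $(j,i)$ with $i\ge2$, and let $\widehat V\in\R^{n\times n}$ be the rest of $V$. Since $R_qR_q^\top\preceq\varepsilon^2S$ by \eqref{eq:cert}, summation gives
\[
\tr(S-\widehat V\widehat V^\top)\le\gamma^{-2}\sum_q\norm{R_q}_F^2\le\gamma^{-2}Q\varepsilon^2\tr S=\theta\lambda_{\min}(S).
\]
As $S-\widehat V\widehat V^\top\succeq0$, it follows that $\widehat V\widehat V^\top\succeq(1-\theta)S$. The deletion has not increased $M_qM_q^\top$. Hence the remaining blocks form a static certificate with tolerance $\varepsilon/\sqrt{1-\theta}$ and the same $t_q$.

If $\Omega_1\succ0$, the diagonal blocks of \eqref{eq:cert} give $t_1\lambda_{\min}(\Omega_1)\le\varepsilon^2\lambda_{\min}(S)$ and $H_1H_1^\top\preceq t_1I$. Since $V=\bar X_1H_1$, the latter implies $\tr S\le t_1\norm{X_1}_F^2$. Together these show $\theta\le\kappa\varepsilon^4$. Letting $\varepsilon\downarrow e_*$ proves the last claim.
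\end{proof}

\begin{corollary}[Small disturbances]\label{cor:small}
Let $n\ge2$, and let the true system be exactly rectifiable by static gains with aligned targets. Assume that each $B_q$ has full column rank and that each space
\[
\{v\in\C^n:(A_q-\lambda_{q,j}I)v\in B_q\C^m\text{ for all }q\}
\]
is one-dimensional. Fix matrices $Z_q$ of full row rank and $c\in[0,1)$. Let $\delta_q=\delta>0$ and $X_q^+=[A_q\ B_q]Z_q+W_q$ with $\norm{W_q}\le c\delta$. Then $e_*\le e(0)\le(1+O(\delta^2))e_*$ as $\delta\to0$.
\end{corollary}
\begin{proof}
Every pair in $\Sigma_q$ is within $2\delta\norm{Z_q^\dagger}$ of the true one. The exactly rectifying gains thus give $e_*\le e(0)=O(\delta)$. With $[\widehat A_q\ \widehat B_q]:=X_q^+Z_q^\dagger$, we have
\[
\phi_j(v)=\sum_q\operatorname{dist}\big((\widehat A_q-\lambda_{q,j}I)v,\widehat B_q\C^m\big)^2 .
\]
Since $B_q$ has full column rank, these forms converge to those of the true system. So $\gamma$ is bounded away from zero for small $\delta$. Finally, $\Omega_1=\delta^2I-W_1(I-K_1K_1^\top)W_1^\top\succeq(1-c^2)\delta^2I$. Hence $\kappa e_*^4=O(\delta^2)$, and Theorem~\ref{thm:round} applies.
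\end{proof}

By the Hautus test, the dimension assumption in Corollary~\ref{cor:small} holds if $m=1$ and one mode is controllable.

\subsection{Hardness of the general case}
The next result uses increasingly ill-conditioned bases. In this respect it resembles the hardness of orbit closure containment~\cite{Blaser}, but we give a direct reduction. We start from 3-CNF formulas with three distinct variables per clause, for which satisfiability is NP-complete~\cite{GJ}.

\begin{theorem}[Inapproximability]\label{thm:hard}
From such a formula one can compute in polynomial time rational data with $Q=2$, $m=n$, $Z_q=I_{2n}$, and diagonal targets with entries in $[0,\frac12]$, such that the following holds for $\delta_1=\delta_2=\delta$.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, $0<s\le1/n$, and $0\le\delta\le s^7$, then static gains achieve the tolerance $2ns$.
\item[(b)] If it is not satisfiable, then for no $\delta\ge0$ do static gains achieve the tolerance $1/(50n^2)$.
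\end{enumerate}
Consequently, it is NP-hard to decide static informativity, and, for any fixed polynomial $\pi$ with nonnegative integer coefficients, to approximate $e(0)$ within the factor $2^{\pi(n)}$. This holds both for $\delta=0$ and for $\delta>0$.
\end{theorem}
\begin{proof}
\emph{Construction.} Let the formula have $n_v$ variables $i$ and $n_c\ge1$ clauses $c$. The literals of variable $i$ are written $i$ and $\bar\imath$. Put $n:=3n_v+3n_c\ge12$. We label the unit vectors of $\R^n$ by $\sx_l$ for each literal $l$, by $\sy_{c,l}$ for each clause $c$ and $l\in c$, and by $\sz_i$ for each variable. Each pair $\{\sx_i,\sx_{\bar\imath}\}$ forms a group, and every other unit vector forms its own group. Let $P_1,P_2,\dots$ be the coordinate projectors of these at most $n$ groups. Define
\[
A_1=\Lambda_1:=\sum_g\frac g{2n}P_g,\qquad B_1:=0,\qquad \Lambda_2:=\frac12\sum_i\sx_{\bar\imath}\sx_{\bar\imath}^\top,
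\]
and define $A_2$ by
\[
A_2^\top\sx_l=\sum_{c\ni l}\sy_{c,l},\qquad A_2^\top\sy_{c,l}=\frac13\sum_i\sz_i,\qquad A_2^\top\sz_i=0 .
\]
Let $\Phi$ be the space of all vectors
\[
\varphi=\sum_l\alpha_l\sx_l+\sum_i(\alpha_i+\alpha_{\bar\imath})\sz_i+\sum_c\eta_c\sum_{l\in c}\sy_{c,l},\qquad \alpha_l,\eta_c\in\R,
\]
and let $B_2$ be the orthogonal projector onto $\Phi^\perp$. Then $\norm{A_2}\le n$ and
\begin{equation}\label{eq:Aphi}
A_2^\top\varphi=\sum_c\sum_{l\in c}\alpha_l\sy_{c,l}+\Big(\sum_c\eta_c\Big)\sum_i\sz_i .
\end{equation}
With $Z_q=I_{2n}$ and $X_q^+=[A_q\ B_q]$, the set $\Sigma_q$ is the ball of radius $\delta$ around $[A_q\ B_q]$.

\emph{Proof of (a).} Fix a satisfying assignment. Let $i^+$ be the true and $i^-$ the false literal of variable $i$. Define $V$ by
\[
V^\top\sx_{i^+}=s^{-2}\sx_i,\quad V^\top\sx_{i^-}=s\,\sx_{\bar\imath},\quad V^\top\sz_i=\sz_i,\quad
V^\top\sy_{c,l}=\begin{cases}s^{-1}\sy_{c,l},&l\text{ true},\\ s\,\sy_{c,l},&l\text{ false}.\end{cases}
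\]
Then $V$ commutes with $\Lambda_1$ and $\norm V\norm{V^{-1}}=s^{-3}$. With $F_1=0$, the error in mode~1 is at most $s^{-3}\delta\le s$.

Let $\varphi\in\Phi$ with $\norm{V^\top\varphi}=1$, and put $\alpha^\pm:=(\alpha_{i^\pm})_i$. The $\sx$- and $\sz$-components give $\norm{\alpha^+}\le s^2$ and $\norm{\alpha^++\alpha^-}\le1$, so $\norm{\alpha^-}\le2$. Every clause has a true literal, so $\sum_c\eta_c^2\le s^2$. By \eqref{eq:Aphi},
\begin{align*}
\norm{V^\top A_2^\top\varphi-\Lambda_2V^\top\varphi}^2
&\le n_cs^{-2}\norm{\alpha^+}^2+(n_c+\tfrac14)s^2\norm{\alpha^-}^2+n_v\Big(\sum_c\eta_c\Big)^2\\
&\le(5n_c+1+n_vn_c)s^2\le n^2s^2 .
\end{align*}
Let $E_0:=V^{-1}A_2V-\Lambda_2$, and let $\Pi$ be the orthogonal projector onto $V^\top\Phi=(\im V^{-1}B_2)^\perp$. The estimate says that $\norm{\Pi E_0}\le ns$. The gain $F_2:=-V(I-\Pi)E_0V^{-1}$ has its image in $\im B_2$. Hence $B_2F_2=F_2$ and
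\[
V^{-1}(A_2+B_2F_2)V-\Lambda_2=\Pi E_0 .
\]
This identity also gives $1+\norm{F_2}\le1+n+\frac32s^{-3}\le2s^{-3}$. Passing to another pair in $\Sigma_2$ adds at most $s^{-3}\delta(1+\norm{F_2})\le2s$ to the error. The total is at most $(n+2)s\le2ns$.

\emph{Proof of (b).} Suppose that $V,F_1,F_2$ achieve $\varepsilon=1/(50n^2)$. Using only the centers of the balls $\Sigma_q$, we construct a satisfying assignment.

We first show that $V^\top$ is close to $D:=\sum_gP_gV^\top P_g$. Mode~1 gives $V^\top\Lambda_1=(\Lambda_1+E_1^\top)V^\top$ with $\norm{E_1}\le\varepsilon$. For $\psi\in\im P_g$ and $w=V^\top\psi$, this yields $(\frac g{2n}I-\Lambda_1)w=E_1^\top w$. Thus $\norm{(I-P_g)w}\le2n\varepsilon\norm w$, and hence $\norm{(I-P_g)w}\le4n\varepsilon\norm{P_gw}$. Here $P_gw=D\psi$. Summing over the groups and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:close}
\norm{(V^\top-D)\psi}\le4n^{3/2}\varepsilon\norm{D\psi}\le\tfrac1{40}\norm{D\psi}\qquad\text{for all }\psi\in\R^n .
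\end{equation}
In particular, $D$ is nonsingular.

For $\varphi\in\Phi$ we have $B_2^\top\varphi=0$, so mode~2 gives $V^\top A_2^\top\varphi=(\Lambda_2+E_2^\top)V^\top\varphi$ with $\norm{E_2}\le\varepsilon$. By \eqref{eq:close}, $\norm{DA_2^\top\varphi}\le\frac{41}{39}(\frac12+\varepsilon)\norm{D\varphi}\le\norm{D\varphi}$. Applying \eqref{eq:close} once more,
\begin{equation}\label{eq:key}
\norm{DA_2^\top\varphi-\Lambda_2D\varphi}\le\big(\tfrac{41}{40}\varepsilon+\tfrac1{40}+\tfrac1{80}\big)\norm{D\varphi}\le\tfrac14\norm{D\varphi}\qquad\text{for all }\varphi\in\Phi .
\end{equation}

Let $y_{c,l}$ and $z_i$ be the diagonal entries of $D$ at $\sy_{c,l}$ and $\sz_i$. They are nonzero. Put $b_l:=\sum_{c\ni l}y_{c,l}^2$. For a variable $i$, choose $\varphi\in\Phi$ with $\alpha_i^2+\alpha_{\bar\imath}^2=1$ and all other coefficients zero, such that the $\sx_i$-component of $D\varphi$ vanishes. Let $\omega$ be the $\sx_{\bar\imath}$-component of $D\varphi$. Then \eqref{eq:Aphi} and \eqref{eq:key} give
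\[
\alpha_i^2b_i+\alpha_{\bar\imath}^2b_{\bar\imath}+\tfrac14\omega^2\le\tfrac1{16}(\omega^2+2z_i^2).
\]
So one literal $l$ of $i$ has $b_l\le z_i^2/8$. We declare it false and the other literal true. Suppose that all literals of a clause $c$ are false. Applying \eqref{eq:key} to $\varphi=\sum_{l\in c}\sy_{c,l}$ yields
\[
\sum_iz_i^2\le\frac1{16}\sum_{l\in c}y_{c,l}^2\le\frac1{16}\sum_{l\in c}b_l\le\frac1{128}\sum_iz_i^2,
\]
which is impossible. Hence the assignment satisfies the formula.

\emph{Consequences.} Take $s=2^{-\pi(n)}/(200n^3)$ and $\delta\in\{0,s^7\}$. These numbers have polynomial bit length, and the tolerances in (a) and (b) differ by the factor $2^{\pi(n)+1}$.
\end{proof}

\section{Robust stability of the closed loop}\label{sec:stability}
We now check that the guarantees of \cite[Proposition~9]{Gernandt} carry over to the controller \eqref{eq:controller}, by the same argument. A disturbance $w_k\in\R^n$ is added to the right side of the plant equation.

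\begin{proposition}[Decay and pole location]
Take a solution of \eqref{eq:lmi} and the associated controller. Put
\[
\beta:=\max_q(\norm{\Lambda_q}+\varepsilon_q),\qquad |(x,\xi)|^2:=x^\top S^{-1}x+\norm\xi^2 .
\]
For all compatible systems and all switching signals,
\[
|(x_{k+1},\xi_{k+1})|\le\beta\,|(x_k,\xi_k)|+\norm{S^{-1/2}w_k}.
\]
In particular, $|\cdot|^2$ is a CQLF if $\beta<1$. If $\Lambda_q$ is normal and $(A,B)\in\Sigma_q$, every eigenvalue of $\mathcal A_q(A,B)$ lies within $\varepsilon_q$ of $\spec\Lambda_q$.
\end{proposition}
\begin{proof}
The vectors $V^\dagger x$ and $V_\perp^\top\xi$ are orthogonal, and $VV^\top=S$. Hence $\norm{\mathcal V^{-1}\smat{x\\\xi}}=|(x,\xi)|$. By \eqref{eq:def}, $\norm{\mathcal V^{-1}\mathcal A_q(A,B)\mathcal V}\le\beta$, which proves the inequality. The last claim is the Bauer--Fike theorem for the normal matrix $\Lambda_q^\mu$.
\end{proof}

\section{An extremal example}\label{sec:example}
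\emph{Setup.} Let $2\le Q\le n=m$ and $A_q=0$, $B_q=I_n$. Choose nonzero coordinate projectors $P_1,\dots,P_Q$ with sum $I_n$, and prescribe $\Lambda_q=\frac12P_q$ with $p=n$ scalar blocks.

\emph{Data.} Let $\delta_q=\delta\in(0,1)$, $a:=2Qn$, $X_q=[aI_n\ \ 0]$, and $U_q=X_q^+=[0\ \ I_n]$. We can take $K_q=I_{2n}$. Then $\Omega_q=\delta^2I_n$ and $\Sigma_q=\{(A,B):\norm{[aA\ \ B-I_n]}\le\delta\}$. Every compatible system is controllable, since $B$ is nonsingular.

\emph{Design.} For each $q$, pick a coordinate $j$ in the range of $P_q$ and set $\mu_j=n$, $V_{[j]}=I_n/\sqrt Q$. For all remaining $j$, set $\mu_j=1$ and $V_{[j]}=0$. With $H_q=\smat{V/a\\V\Lambda_q^\mu}$, we get $VV^\top=I_n$, $R_q=0$, and $\norm{H_q}^2\le t_q:=a^{-2}+1/(4Q)$. This is a certificate for $\varepsilon_q^2=\delta^2t_q$, so
\begin{equation}\label{eq:upper}
e_*^2\le\frac{\delta^2}{4Q}\Big(1+\frac1{Qn^2}\Big).
\end{equation}

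\emph{Lower bound.} Consider any controller with common tolerance $\varepsilon$ and closed-loop dimension $N$. At the compatible pairs $(0,(1\pm\delta)I_n)$, equation \eqref{eq:top} reads $(1\pm\delta)Y_q-V\Lambda_q^\mu=VE_\pm$ with $\norm{E_\pm}\le\varepsilon$. Eliminating $Y_q$ gives
\[
2\delta V\Lambda_q^\mu=V\big((1-\delta)E_+-(1+\delta)E_-\big).
\]
The matrix $O:=(VV^\top)^{-1/2}V$ has orthonormal rows, so $\norm{O\Lambda_q^\mu}\le\varepsilon/\delta$. Each column of $O$ is twice a column of some $O\Lambda_q^\mu$. Hence $n=\norm O_F^2\le4N\varepsilon^2/\delta^2$, and therefore
\begin{equation}\label{eq:lower}
e(\nu)^2\ge\frac{\delta^2}4\,\frac n{n+\nu}\qquad\text{for all }\nu\ge0 .
\end{equation}

\emph{Results.} Since $Qn^2\ge8$, the bounds \eqref{eq:upper} and \eqref{eq:lower} imply
\[
e(\nu)\ge0.9\sqrt{\frac{Qn}{n+\nu}}\;e_* ,
\]
where $e_*=e(n^2-n)>0$. Together with $e(\nu)\ge e_*$, this shows that \eqref{eq:tradeoff} is sharp up to the constant; for $Q>n$ one repeats modes. For $Q=n$, the optimal static error exceeds the LMI value by a factor of at least $0.9\sqrt n$, however small $\delta$ is. Moreover, for $Q=n$,
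\[
e(n^2-n-1)^2\ge\frac{\delta^2}{4n}\Big(1+\frac1{n^2-1}\Big)>\frac{\delta^2}{4n}\Big(1+\frac1{n^3}\Big)\ge e_*^2 .
\]
Thus the order $n^2-n$ in Theorem~\ref{thm:main}(iii) cannot be lowered for any $n\ge2$.

\section{Conclusion}
If the controller may have memory and the prescribed poles may be repeated, one LMI system decides whether disturbed data are informative for approximate rectification. For aligned targets, the worst-case order needed is exactly $n^2-n$. The static problem is the rank-one case of the same LMI. It is NP-hard to approximate in general, and it is solved almost optimally under the assumptions of Theorem~\ref{thm:round}.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system. No result relies on numerical computation.

\end{document}
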